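\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\G{\mathbf{G}}
\def\bP{\mathbf{P}}
\def\ii{\mathrm{i}}
\def\Homd{\mathbf{Hom}_{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\spn}{span}

\title[Few monomials or few squares?]{Unit balls of finite volume:\\ few monomials or few squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}

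\begin{document}

\begin{abstract}
A form $g$ of even degree $d$ that defines a unit ball $\G=\{\x\in\R^n:g(\x)\leq1\}$ of finite volume can be parsimonious in two ways: it can have few monomials, or it can be a sum of few squares. Lasserre observed that these goals may conflict. We determine the exact trade-off. Let $1\leq r\leq n$ and split $n$ into parts $n_1,\ldots,n_r$ that are as equal as possible. If $g$ is a sum of $r$ squares then it has at least $\sum_j\binom{n_j+1}{2}\geq n(n+r)/(2r)$ monomials, whatever its degree, and even if squares of rational functions are allowed. If $g$ is a sum of $r$ $e$-th powers of polynomials, with $e$ even, then it has at least $\sum_j\binom{n_j+e-1}{e}$ monomials. Both bounds are attained whenever such a form $g$ exists, and we determine when this is the case. When $4$ divides $d$ and $n\geq 2r$, the only bounded balls that attain the first bound are, up to scaling and permuting the variables, those of the mixed norm $\ell_d(\ell_{d/2})$ with blocks of sizes $n_j$. The bound for $e$-th powers also holds, and is sharp, for generalized polynomials.
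\end{abstract}

\maketitle

\section{Introduction}

The $L_4$-unit ball of $\R^n$ is the sublevel set of the quartic $\sum_ix_i^4$, which has $n$ monomials and is a sum of $n$ squares. The Euclidean ball is the sublevel set of the quartic $(\sum_ix_i^2)^2$, which is a single square but has $n(n+1)/2$ monomials. Each representation is as short as possible in one respect, and is longer than the other by a factor of order $n$ in the second respect.

Both kinds of parsimony were studied by Lasserre \cite{las14,las16}. He considers the forms $g$ of even degree $d$ whose sublevel set
\[\G\,=\,\{\,\x\in\R^n:\:g(\x)\leq1\,\}\]
has a prescribed finite volume; the set $\G$ may be nonconvex, or even unbounded. The number $\Vert g\Vert_0$ of monomials of such a form is at least $n$. He proves that minimizing the $\ell_1$-norm of the coefficients singles out a multiple of $\sum_ix_i^d$, which meets this bound. To favour sums of few squares he minimizes instead the trace of a Gram matrix, and in general the optimal solution changes. At the end of \cite[\S5]{las14} he remarks that the two criteria can conflict. Kozhasov and Lasserre \cite{kl} later solved the analogous problems for all orthogonally invariant norms, on forms and on Gram matrices in the rescaled monomial basis. There the Euclidean ball is always optimal.

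These results concern convex surrogates. They leave open whether the conflict is caused by the surrogates, or is a property of unit balls that no method can avoid. So we ask:

\smallskip
{\it How few monomials can a sum of $r$ squares have, if its sublevel set has finite volume?}
\smallskip

The difficulty is cancellation. The squared polynomials may have any number of terms, and the terms of their squares may cancel, as in
\begin{equation}\label{exotic}
(x_1^4-x_2^4)^2+(\sqrt2\,x_1^2x_2^2+x_3^4)^2\,=\,x_1^8+x_2^8+x_3^8+2\sqrt2\,x_1^2x_2^2x_3^4.
\end{equation}

Sums of higher powers also appear among the optimal solutions in \cite{las14}, and we treat them at the same time. Let $\Homd$ be the space of real forms of even degree $d\geq 2$ in $n$ variables, and let $\rho_d$ be the volume of the $L_d$-unit ball. For $1\leq r\leq n$ and an even divisor $e$ of $d$, consider the problem
\begin{equation}\label{pb}
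\bP_{e,r}:\quad\inf_{g\in\Homd}\Big\{\,\Vert g\Vert_0:\:\vol(\G)\leq\rho_d\,;\quad g=\sum_{j=1}^rp_j^e,\quad p_j\in\R[\x]\,\Big\}.
\end{equation}
Some of the $p_j$ may be zero. For $e=2$ the last constraint says that $g$ has a positive semidefinite Gram matrix of rank at most $r$ \cite{clr}. Denominators can reduce the number of squares, so we also consider the problem
\begin{equation}\label{pb-rat}
\bP'_{r}:\quad\inf_{g\in\Homd}\Big\{\,\Vert g\Vert_0:\:\vol(\G)\leq\rho_d\,;\quad g=\sum_{j=1}^rf_j^2,\quad f_j\in\R(\x)\,\Big\}.
\end{equation}
Write $n=n_1+\cdots+n_r$, where the integers $n_j$ differ by at most one, and put
\begin{equation}\label{def-T}
T_e(n,r)\,:=\,\sum_{j=1}^r\binom{n_j+e-1}{e}.
\end{equation}

\subsection*{Contribution}

(a) We prove that every feasible solution of $\bP_{e,r}$ satisfies
\[\Vert g\Vert_0\,\geq\,T_e(n,r)\,\geq\,\frac{n^e}{e!\,r^{e-1}}\]
(Theorem \ref{th-powers}). The volume constraint is used only to ensure that the Newton polytope of $g$ has dimension $n-1$.

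\smallskip
(b) For squares, denominators do not help: every feasible solution of $\bP'_r$ satisfies
\begin{equation}\label{tradeoff}
\Vert g\Vert_0\,\geq\,T_2(n,r)\,\geq\,\frac{n\,(n+r)}{2r}
\end{equation}
(Theorem \ref{th-rational}). Thus a unit ball of finite volume described by at most $Kn$ monomials needs at least $n/(2K-1)$ squares, in every degree and in every linear system of coordinates.

\smallskip
(c) These bounds cannot be improved. Let $k=d/e$. Problem $\bP_{e,r}$ is feasible if and only if $k$ is even, or $r>n/k$, or $r=n$, and its optimal value is then exactly $T_e(n,r)$. The same holds for $\bP'_r$ with $e=2$ (Theorem \ref{th-value}). If $4$ divides $d$ and $n\geq2r$, then every optimal solution of $\bP_{2,r}$ or $\bP'_r$ with a bounded sublevel set is of the form
\[\sum_{j=1}^r\Big(\sum_{i\in B_j}a_i\,x_i^{d/2}\Big)^2,\qquad a_i>0,\]
for a partition of the variables into blocks $B_j$ of sizes $n_j$ (Theorem \ref{th-unique}).

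\smallskip
(d) The bound in (a) extends to the generalized polynomials of \cite{las14}, for which it is attained for every $r\leq n$ and every positive rational degree (Corollary \ref{cor-gen}).

\smallskip
To our knowledge, the only bound previously recorded for these problems is $\Vert g\Vert_0\geq n$, which ignores $r$. Work on the number of squares, such as Choi, Lam and Reznick \cite{clr} and Scheiderer \cite{scheiderer}, mainly concerns its largest value for given $n$ and $d$. Some special cases of Theorems \ref{th-powers} and \ref{th-rational} are classical. For $n=2$ and $r=1$ the bound $e+1$ follows from a lemma of Haj\'os \cite{hajos}. For one power of a polynomial with positive coefficients nothing cancels, and the bound is a simple case of the Freiman-type sumset inequalities of Matolcsi and Ruzsa \cite{mr}. For quadratic forms, Theorem \ref{th-powers} follows from Tur\'an's theorem \cite{turan}, and is an instance of the known principle that a sparse matrix with nonzero diagonal has large rank; see e.g.\ \cite{grw}. Finally, \eqref{tradeoff} contains Cassels' theorem \cite{cassels} that $\sum_{i=1}^nx_i^2$ is not a sum of $n-1$ squares in $\R(\x)$.

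To handle denominators we use the idea of Dai, Lam and Peng \cite{dlp,dl} of bounding a number of squares from below by equivariant maps from spheres. We pass from rings to function fields through the powers of a degree-one cohomology class. The link between these powers and sums of squares in function fields is well established; see Benoist and Wittenberg \cite{bw}.

\section{Notation and preliminary results}

Let $g=\sum_\alpha g_\alpha\x^\alpha$ be a nonzero form of positive degree. Its support is $A(g):=\{\alpha\in\N^n:g_\alpha\neq0\}$, so that $\Vert g\Vert_0=\vert A(g)\vert$. Let $C(g)\subset\R^n_+$ be the convex cone generated by $A(g)$, and let $\nu(g):=\dim C(g)$. This is a pointed rational polyhedral cone, and the Newton polytope of $g$ has dimension $\nu(g)-1$. Each face of $C(g)$ is generated by the points of $A(g)$ that it contains. Since $g$ is homogeneous, a ray contains at most one point of $A(g)$. For a nonzero face $F$ of $C(g)$ put
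\[g_F\,:=\,\sum_{\alpha\in F}g_\alpha\,\x^\alpha,\qquad\mbox{so that}\quad C(g_F)=F.\]

We use \eqref{def-T} to define $T_a(m,r)$ for all integers $a,r\geq1$ and $m\geq0$, allowing parts equal to zero. It is nondecreasing in $m$, and
\begin{equation}\label{T-init}
T_a(m,r)=m\qquad\mbox{if $a=1$ or $m\leq r$.}
\end{equation}
Subtracting $r$ from $m$ lowers each part by one, so Pascal's rule gives
\begin{equation}\label{T-rec}
T_a(m,r)\,=\,T_a(m-r,r)+T_{a-1}(m,r)\qquad\mbox{if $a\geq2$ and $m\geq r$.}
\end{equation}
The estimates $T_a(m,r)\geq m^a/(a!\,r^{a-1})$ and $T_2(m,r)\geq m(m+r)/(2r)$ follow from the convexity of $t\mapsto t^a$.

Multiplying $g$ by $\lambda>0$ multiplies $\vol(\G)$ by $\lambda^{-n/d}$. Hence neither the feasibility nor the value of \eqref{pb} and \eqref{pb-rat} changes if the volume constraint is replaced with $\vol(\G)<\infty$.

\subsection*{Two preliminary results}

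The first lemma explains the bound $\Vert g\Vert_0\geq n$.

\begin{lem}\label{lem-dim}
If $g\in\Homd$ and $\vol(\G)<\infty$, then $\nu(g)=n$.
\end{lem}
\begin{proof}
Otherwise some $\w\neq0$ is orthogonal to $A(g)$, and we may assume that $\sum_iw_i\geq0$. The maps $D_t:\x\mapsto(\exp(tw_i)\,x_i)_i$, $t\geq0$, preserve $g$ and do not decrease volume. Let $K\subset\G\cap(0,\infty)^n$ be a compact box with nonempty interior. In logarithmic coordinates $D_t$ is the translation by $t\w$. So for large $t$ the sets $D_{lt}(K)\subset\G$, $l\in\N$, are pairwise disjoint, and $\vol(\G)=\infty$.
\end{proof}

The second is the standard Newton polytope argument; see Reznick \cite{reznick}.

\begin{lem}\label{lem-face}
Let $0\neq g\in\Homd$ and let $F$ be a nonzero face of $C(g)$.

{\rm (a)} Suppose that $g=\sum_{j=1}^rp_j^e$ with $e$ even and $p_j\in\R[\x]$. Then each nonzero $p_j$ is a form of degree $d/e$ supported in $C(g)$, and $g_F$ is a sum of $r$ $e$-th powers in $\R[\x]$.

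{\rm (b)} Suppose that $g$ is a sum of $r$ squares in $\R(\x)$. Then so is $g_F$. Moreover, $q^2g$ is a sum of $r$ squares in $\R[\x]$ for some nonzero form $q$.
\end{lem}
\begin{proof}
For $\w\in\R^n$ and a polynomial $p\neq0$, let $\ord_\w p$ be the minimum of $\w\cdot\alpha$ over the support of $p$. Let $\ini_\w p$ be the sum of the terms that attain it. The map $\ini_\w$ is multiplicative. A sum of even powers of nonzero real polynomials is nonzero. Therefore, if $p_1,\ldots,p_s\neq0$ and $\mu:=\min_j\ord_\w p_j$, then
\begin{equation}\label{initial}
\ord_\w\sum_jp_j^e\,=\,e\mu,\qquad\ini_\w\sum_jp_j^e\,=\sum_{j:\ \ord_\w p_j=\mu}(\ini_\w p_j)^e.
\end{equation}
In (a), taking $\w=\pm(1,\ldots,1)$ shows that $p_j$ is homogeneous of degree $d/e$. Letting $\w$ range over the dual cone of $C(g)$ shows that $p_j$ is supported in $C(g)$. If $\w$ is in the dual cone and $C(g)\cap\w^\perp=F$, then $\ini_\w g=g_F$, which gives the last claim of (a).

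In (b), clear denominators to get $q^2g=\sum_jp_j^2$. Then apply \eqref{initial}, first with the $\w$ just chosen and next with $\w=(1,\ldots,1)$.
\end{proof}

\section{The formulation with even powers}\label{sec-powers}

By Lemma \ref{lem-dim}, the following theorem gives the lower bound for $\bP_{e,r}$.

\begin{theorem}\label{th-powers}
Let $e\geq2$ be even and let $r\geq 1$. If $0\neq g\in\Homd$ is a sum of $r$ $e$-th powers of real polynomials, then
\[\Vert g\Vert_0\,\geq\,T_e(\nu(g),r).\]
\end{theorem}

The proof is an induction on faces, and the next lemma selects the face. For a rational polyhedral cone $C\subset\R^n_+$, let $\R[C]$ be the ring of real polynomials supported in $C$. We use the following standard facts \cite[\S6.1]{bh}. The ring $\R[C]$ is a finitely generated algebra of Krull dimension $\dim C$. The minimal primes of an ideal spanned by monomials are spanned by monomials. A prime ideal spanned by monomials is the span of the monomials outside some face of $C$.

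\begin{lem}\label{lem-standard}
Let $\dim C=m>r$, and let $J$ be an ideal of $\R[C]$ generated by at most $r$ forms of positive degree. Then $C$ has a face $F$ of dimension $m-r$ such that no nonzero element of $J$ is supported in $F$.
\end{lem}
\begin{proof}
The ideal $J$ is proper and $\R[C]$ is a domain, so $\dim\R[C]/J\geq m-r$ by Krull's height theorem. Let $J'$ be the span of the lexicographically leading monomials of the nonzero elements of $J$. It is an ideal of $\R[C]$. Since $J$ is homogeneous, $J$ and $J'$ have the same dimension in each degree. So $\R[C]/J$ and $\R[C]/J'$ have the same Hilbert series, and hence the same Krull dimension.

Choose a minimal prime $\mathfrak p$ of $J'$ with $\dim\R[C]/\mathfrak p\geq m-r$. It is the span of the monomials outside a face $F'$, and $\dim F'=\dim\R[C]/\mathfrak p$. The leading monomial of a nonzero element of $J$ lies in $\mathfrak p$, so this element is not supported in $F'$. Take for $F$ any face of $F'$ of dimension $m-r$.
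\end{proof}

\begin{proof}[Proof of Theorem \ref{th-powers}]
For a finite set $A\subset\R^n$, let $h_a(A)$ be the dimension of the space of functions $A\to\R$ that are restrictions of polynomials of degree at most $a$. Clearly $h_a(A)\leq\vert A\vert$. With $A:=A(g)$ and $m:=\nu(g)$, we prove the stronger statement
\begin{equation}\label{hilbert}
h_a(A)\,\geq\,T_a(m,r),\qquad a=1,\ldots,e,
\end{equation}
by induction on $m$ and, for a given $g$, on $a$. Linear functions show that $h_a(A)\geq m$. By \eqref{T-init} this settles the cases $m\leq r$ and $a=1$.

So let $m>r$ and $2\leq a\leq e$. Write $g=\sum_jp_j^e$ and $C:=C(g)$. By Lemma \ref{lem-face}(a) the $p_j$ are forms in $\R[C]$. Let $J$ be the ideal that they generate in this ring, so that $g\in J^e$. Take $F$ as in Lemma \ref{lem-standard}, and split $A$ into $A':=A\cap F$ and $A'':=A\setminus F$.

We first show that
\begin{equation}\label{same}
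h_{a-1}(A'')\,=\,h_{a-1}(A).
\end{equation}
The operators $\theta_i:=x_i\,\partial/\partial x_i$ satisfy $\theta_i\x^\alpha=\alpha_i\x^\alpha$. They are therefore commuting derivations of $\R[C]$, and by Leibniz' rule they map $J^b$ into $J^{b-1}$. Hence for every polynomial $\varphi$ of degree at most $a-1\leq e-1$,
\begin{equation}\label{euler}
\sum_{\alpha\in A}\varphi(\alpha)\,g_\alpha\,\x^\alpha\,=\,\varphi(\theta_1,\ldots,\theta_n)\,g\,\in\,J.
\end{equation}
If $\varphi$ vanishes on $A''$, then this element of $J$ is supported in $F$. It is therefore zero, and $\varphi$ vanishes on all of $A$. This proves \eqref{same}.

Next we use Castelnuovo's classical restriction argument. Let $\ell$ be a linear function that vanishes on $F$ and is positive on $C\setminus F$. Consider the restriction map from polynomial functions of degree at most $a$ on $A$ onto those on $A'$. Its kernel contains the functions $\ell\varphi$ with $\deg\varphi\leq a-1$. Since $\ell$ has no zero in $A''$, these form a space of dimension $h_{a-1}(A'')$. Together with \eqref{same} this gives
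\[h_a(A)\,\geq\,h_a(A')+h_{a-1}(A).\]
By Lemma \ref{lem-face}(a), $A'$ is the support of a sum $g_F$ of $r$ $e$-th powers, and $\nu(g_F)=m-r$. The two induction hypotheses and \eqref{T-rec} now yield
\[h_a(A)\,\geq\,T_a(m-r,r)+T_{a-1}(m,r)\,=\,T_a(m,r).\qedhere\]
\end{proof}

Positivity was used only through Lemma \ref{lem-face}. If $g$ contains all the monomials $x_i^d$, as it does when $\G$ is bounded, then positivity is not needed and the bound becomes a statement about singularities.

\begin{prop}\label{prop-sing}
Let $e\geq1$ and $1\leq r<n$. Let $g$ be a complex form of degree $d\geq1$ in $n$ variables in which every $x_i^d$ has a nonzero coefficient. Let $V\subset\C^n$ be the set where $g$ and all its partial derivatives of order less than $e$ vanish. If $\dim V\geq n-r$, then $\Vert g\Vert_0\geq T_e(n,r)$.
\end{prop}
\begin{proof}
We repeat the proof of \eqref{hilbert} with $m=n$, taking for $J$ the ideal of $V$ in $\C[\x]$. Some $n-r$ coordinates $x_i$, $i\in S$, are algebraically independent on a component of $V$. So the face $F=\R^S_+$ of $C(g)=\R^n_+$ supports no nonzero element of $J$. Relation \eqref{euler} holds because $\varphi(\theta_1,\ldots,\theta_n)$ is a differential operator of order less than $e$.

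Finally, $g_F$ is the restriction of $g$ to $\C^S$. Every component of $V$ is a cone and so meets $\C^S$, whence $\dim(V\cap\C^S)\geq\vert S\vert-r$. Thus either $\vert S\vert\leq r$, or $g_F$ satisfies the hypothesis of the proposition in $\vert S\vert$ variables. In both cases the induction goes through.
\end{proof}

For $n=2$ and $r=1$ this is Haj\'os' lemma \cite{hajos}: a nonzero univariate polynomial with a nonzero root of multiplicity $e$ has at least $e+1$ terms.

\section{The rational SOS formulation}\label{sec-rational}

We now turn to $\bP'_r$. An identity $q^2g=\sum_jp_j^2$ does not place $g$ in the ideal generated by the $p_j$, so a different argument is needed.

\begin{theorem}\label{th-rational}
If $0\neq g\in\Homd$ is a sum of $r$ squares in $\R(\x)$, then
\[\Vert g\Vert_0\,\geq\,T_2(\nu(g),r).\]
\end{theorem}

We first treat forms with linearly independent exponents, by means of a topological obstruction.

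\begin{defn}
Let $m\geq1$. A nonnegative form $g\in\Homd$ has {\it property $(S_m)$} if there is a continuous map $\gamma$ from the unit sphere $S^{m-1}\subset\R^m$ to $\C^n$ such that
\[g(\gamma(\bu))=-1\quad\mbox{and}\quad\gamma(-\bu)=\overline{\gamma(\bu)},\qquad\forall\,\bu\in S^{m-1}.\]
\end{defn}

\begin{lem}\label{lem-join}
Let $c>0$ and let $y$ be a new variable. The form $c\,y^d$ has property $(S_1)$. If $g\in\Homd$ has property $(S_m)$, then $g(\x)+c\,y^d$ has property $(S_{m+1})$.
\end{lem}
\begin{proof}
For $t\in\R$ put $\eta(t):=(t^2/c)^{1/d}\exp(\ii\pi\,{\rm sign}(t)/d)$. Then $\eta$ is continuous, $c\,\eta(t)^d=-t^2$ and $\eta(-t)=\overline{\eta(t)}$. This gives the first claim. For the second, send $(\bu,t)\in S^m$ to $\big(\Vert\bu\Vert^{2/d}\gamma(\bu/\Vert\bu\Vert),\,\eta(t)\big)$, where the first entry is $0$ if $\bu=0$.
\end{proof}

\begin{prop}\label{prop-top}
A form with property $(S_m)$ is not a sum of fewer than $m$ squares in $\R(\x)$.
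\end{prop}

For squares of polynomials this is the Borsuk--Ulam argument of \cite{dlp}. The version with denominators may be known to specialists; we prove it in the Appendix.

\begin{cor}\label{cor-simplex}
Let $0\neq g\in\Homd$ have $m$ monomials, with linearly independent exponents. If $g$ is a sum of $r$ squares in $\R(\x)$, then $r\geq m$.
\end{cor}
\begin{proof}
Write $g=\sum_{i=1}^mc_i\x^{\alpha^{(i)}}$ and $q^2g=\sum_{j=1}^rp_j^2$. Choose $\mathbf t\in(0,\infty)^n$ with $q(\mathbf t)\neq0$. By linear independence there are an even integer $D>0$ and vectors $b^{(1)},\ldots,b^{(m)}\in\Z^n$ with $b^{(l)}\cdot\alpha^{(i)}=D\,\delta_{li}$. Substitute
\[x_s\,=\,t_s\prod_{l=1}^my_l^{\,b^{(l)}_s},\qquad s=1,\ldots,n.\]
The polynomial $q$ becomes a Laurent polynomial that is nonzero at $\y=(1,\ldots,1)$. Hence $\sum_ic_i\mathbf t^{\alpha^{(i)}}y_i^D$ is a sum of $r$ squares in $\R(\y)$. In particular it is nonnegative, so its coefficients are positive. It has property $(S_m)$ by Lemma \ref{lem-join}, and Proposition \ref{prop-top} applies.
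\end{proof}

The remaining step is a polyhedral version of the inductive proof of Tur\'an's theorem.

\begin{proof}[Proof of Theorem \ref{th-rational}]
Put $A:=A(g)$, $C:=C(g)$ and $m:=\nu(g)$. We argue by induction on $m$. By \eqref{T-init} we may assume that $m>r$.

Call a face $F$ of $C$ {\it bare} if $\vert A\cap F\vert=\dim F$. Every extreme ray is bare. Let $F$ be a maximal bare face and let $b:=\dim F$. Lemma \ref{lem-face}(b) and Corollary \ref{cor-simplex}, applied to $g_F$, show that $1\leq b\leq r$.

Let $\pi$ be the quotient map $\R^n\to\R^n/\spn F$. The cone $\pi(C)$ is pointed and has dimension $m-b$, so it has at least $m-b$ extreme rays. These are the images of the faces $E\supset F$ of $C$ of dimension $b+1$. Two distinct such faces intersect in $F$. None of them is bare, so
\begin{equation}\label{two-points}
\vert A\cap(E\setminus F)\vert\,\geq\,2\qquad\mbox{for each such $E$.}
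\end{equation}

We claim that $C$ has a face $F'$ of dimension $m-b$ such that $\pi$ is injective on $\spn F'$. Indeed, for $\y\in\pi(C)$ the polyhedron $C\cap\pi^{-1}(\y)$ is nonempty and contains no line, so it has a vertex $\bv$. Let $F_\y$ be the face of $C$ whose relative interior contains $\bv$. If $\pi(\bu)=0$ for a nonzero $\bu\in\spn F_\y$, then $\bv\pm\varepsilon\bu$ lie in the polyhedron for small $\varepsilon>0$, which is impossible. So $\pi$ is injective on $\spn F_\y$. The finitely many cones $\pi(F_\y)$ cover $\pi(C)$, and hence one of them has dimension $m-b$. This proves the claim.

By injectivity $F'\cap F=\{0\}$, so $F'$ misses the $b$ points of $A\cap F$. For each $E$ as above, $\pi$ maps $F'\cap E$ injectively into a ray. Hence $\dim(F'\cap E)\leq1$, and $F'\cap E$ contains at most one point of $A$. By \eqref{two-points}, $F'$ misses a point of $A\cap(E\setminus F)$. The sets $E\setminus F$ are pairwise disjoint, and so
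\[\vert A\setminus F'\vert\,\geq\,b+(m-b)\,=\,m.\]
By Lemma \ref{lem-face}(b) the induction hypothesis applies to $g_{F'}$. Using \eqref{T-rec},
\[\vert A\vert\,\geq\,m+T_2(m-b,r)\,\geq\,m+T_2(m-r,r)\,=\,T_2(m,r).\qedhere\]
\end{proof}

In particular, if $\vol(\G)<\infty$ and $g$ has the least possible number $n$ of monomials, then $g$ needs $n$ squares, with or without denominators.

\section{Optimal values and optimal solutions}

A partition of $\{1,\ldots,n\}$ into blocks $B_1,\ldots,B_r$ is {\it balanced} if the block sizes differ by at most one.

\begin{theorem}\label{th-value}
Let $1\leq r\leq n$, let $e$ be an even divisor of $d$, and put $k:=d/e$. Problem $\bP_{e,r}$ is feasible if and only if
\begin{equation}\label{feasible}
\mbox{$k$ is even,}\qquad\mbox{or}\qquad r>n/k,\qquad\mbox{or}\qquad r=n,
\end{equation}
and its optimal value is then $T_e(n,r)$. Likewise, $\bP'_r$ is feasible if and only if \eqref{feasible} holds with $k=d/2$, and its optimal value is then $T_2(n,r)$.
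\end{theorem}
\begin{proof}
The lower bounds follow from Lemma \ref{lem-dim} and Theorems \ref{th-powers} and \ref{th-rational}.

\smallskip
{\it Attainment.} Assume \eqref{feasible} and fix a balanced partition. If $\beta_1,\ldots,\beta_n\in\N^n$ are linearly independent exponents of degree $k$, then by the multinomial theorem
\begin{equation}\label{construction}
g(\x)\,=\,\sum_{j=1}^r\Big(\sum_{i\in B_j}\x^{\beta_i}\Big)^e
\end{equation}
has exactly $T_e(n,r)$ monomials. It suffices to choose the $\beta_i$ so that $\vol(\G)<\infty$. If $k$ is even or $r=n$, take $\x^{\beta_i}=x_i^k$. Then $g$ is positive definite and $\G$ is bounded.

In the remaining case $k\geq3$ and $n<kr$. We construct the $\beta_i$ together with numbers $\lambda_i>0$ such that
\begin{equation}\label{weights}
\sum_{i=1}^n\lambda_i\beta_i=(1,\ldots,1),\qquad\sum_{i\in B_j}\lambda_i<1,\quad j=1,\ldots,r.
\end{equation}
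Every block has at most $k$ elements, and at least one has fewer. Number the blocks so that those of size $k$ are $B_1,\ldots,B_s$, where $s<r$. If $s=0$, take $\x^{\beta_i}=x_i^k$ and $\lambda_i=1/k$. If $s\geq1$, pick $i_0\in B_r$ and distinct indices $i_{2j-1},i_{2j}\in B_j$ for $j=1,\ldots,s$. Put
\[\x^{\beta_{i_l}}:=x_{i_l}^{k-1}x_{i_{l+1}}\quad(0\leq l<2s),\qquad\x^{\beta_i}:=x_i^k\quad\mbox{for all other $i$.}\]
In a suitable order the exponents form a triangular matrix with nonzero diagonal, so they are linearly independent. The equation in \eqref{weights} gives $\lambda_i=1/k$ for $i\notin\{i_0,\ldots,i_{2s}\}$, together with
\[(k-1)\lambda_{i_0}=1,\qquad(k-1)\lambda_{i_l}+\lambda_{i_{l-1}}=1\quad(0<l<2s),\qquad k\lambda_{i_{2s}}+\lambda_{i_{2s-1}}=1.\]
The solution is $\lambda_{i_l}=1/k+\delta_l$, where
\[\delta_l=\frac{(-1)^l}{k\,(k-1)^{l+1}}\quad(0\leq l<2s),\qquad\delta_{2s}=-\frac{\lambda_{i_{2s-1}}}{k}.\]
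Since $k\geq3$, we have $\vert\delta_l\vert<1/k$ for all $l$, so the $\lambda_i$ are positive. For $j\leq s$ their sum over $B_j$ is $1+\delta_{2j-1}+\delta_{2j}<1$. For $j>s$ it is at most $(k-1)/k+\delta_0<1$. This proves \eqref{weights}.

On each open orthant use the coordinates $u_i:=\vert\x^{\beta_i}\vert\in(0,\infty)$. This change of variables is linear in the logarithms, and by \eqref{weights}
\[d\x\,=\,\vert\det(\beta_1,\ldots,\beta_n)\vert^{-1}\prod_{i=1}^nu_i^{\lambda_i-1}\,d\bu.\]
On $\G$ we have $\vert\sum_{i\in B_j}\pm u_i\vert\leq1$ for all $j$, with signs that depend only on the orthant. So the volume of $\G$ in that orthant is at most a constant times a product of $r$ integrals, one for each block. Each of them is finite by \eqref{weights} and Lemma \ref{lem-integral}.

\smallskip
{\it Infeasibility.} Suppose that $k$ is odd, $r<n$ and $r\leq n/k$. The sublevel set of $\sum_jp_j^e$ contains that of $\sum_jp_j^2$. It is therefore enough to show that $\vol(\G)=\infty$ when $g$ is a nonzero form of degree $2k$ and a sum of $r$ squares in $\R(\x)$.

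A positive definite form $h$ of degree $2k$ in $m$ variables has property $(S_m)$, as the map $\bu\mapsto\ii\,\bu/h(\bu)^{1/(2k)}$ shows. Let $Z\subset\R^n$ be the real zero set of $g$, an algebraic cone. If $\dim Z<n-r$, then a generic linear subspace of dimension $r+1$ meets $Z$ only at the origin, and the denominators do not vanish identically on it. The restriction of $g$ to this subspace then contradicts Proposition \ref{prop-top}.

Hence $Z\setminus\{0\}$ contains a smooth submanifold $M$ of dimension $n-r$. Since $g\geq0$, both $g$ and $\nabla g$ vanish on $M$. So $g(\x)=O({\rm dist}(\x,M)^2)$ near a point of $M$. As $n/k\geq r$, the function $g^{-n/(2k)}$ is not integrable near that point. On the other hand, polar coordinates give
\[\int_{a\leq\Vert\x\Vert\leq b}g(\x)^{-n/(2k)}\,d\x\,=\,n\,\log(b/a)\,\vol(\G),\qquad0<a<b.\]
Therefore $\vol(\G)=\infty$.
\end{proof}

\begin{ex}
Let $n=5$, $d=6$ and $e=r=2$, so that $T_2(5,2)=9$. The obvious candidate $(x_1^3+x_2^3)^2+(x_3^3+x_4^3+x_5^3)^2$ has a sublevel set of infinite volume. Indeed, by Theorem \ref{th-value} this is already true of its second summand in $\R^3$. The construction above gives instead
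\[g(\x)\,=\,(x_1^3+x_2^2x_3)^2+(x_3^2x_4+x_4^3+x_5^3)^2,\]
with $\lambda=(\frac13,\frac12,\frac14,\frac14,\frac13)$. Both block sums in \eqref{weights} equal $5/6$, and a positive multiple of $g$ is optimal for $\bP_{2,2}$ and $\bP'_2$.
\end{ex}

For squares and $n\geq 2r$ we can also identify the bounded optimal balls.

\begin{theorem}\label{th-unique}
Let $4$ divide $d$ and let $n\geq2r$. Suppose that $g\in\Homd$ is a sum of $r$ squares in $\R(\x)$, that $\G$ is bounded, and that $\Vert g\Vert_0=T_2(n,r)$. Then there are a balanced partition $B_1,\ldots,B_r$ and numbers $a_i>0$ such that
\begin{equation}\label{mixed}
g(\x)\,=\,\sum_{j=1}^r\Big(\sum_{i\in B_j}a_i\,x_i^{d/2}\Big)^2.
\end{equation}
\end{theorem}
\begin{proof}
We use Tur\'an's theorem \cite{turan} in its complementary form. A graph on $n$ vertices with no independent set of size $r+1$ has at least $\tau:=\sum_j\binom{n_j}{2}$ edges. Equality holds only for the disjoint union of the complete graphs on the blocks of a balanced partition.

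Since $\G$ is bounded, $g$ is positive definite, and each $x_i^d$ has a coefficient $c_i>0$. Thus $C(g)=\R^n_+$. By Lemma \ref{lem-face}(b), the restriction of $g$ to any coordinate subspace is a sum of $r$ squares of rational functions.

There are $T_2(n,r)-n=\tau$ other monomials in $g$. In each of them choose two of the variables that occur, and let $H$ be the graph whose edges are the chosen pairs. The restriction of $g$ to an independent set $I$ of $H$ is $\sum_{i\in I}c_ix_i^d$, so $\vert I\vert\leq r$ by Corollary \ref{cor-simplex}. Hence, for every way of making the choices, the $\tau$ pairs are distinct and $H$ is the union of the complete graphs on the blocks of a balanced partition. As $n\geq2r$, it has no isolated vertex.

Suppose that a monomial with chosen pair $\{a,b\}$ involves a third variable $x_v$. Choosing $\{a,v\}$ instead gives a graph $H'$ in which the edge $\{a,b\}$ is replaced with $\{a,v\}$. If the block of $a$ and $b$ in $H$ has a third element, then $a$ and $b$ are nonadjacent in $H'$ but have a common neighbour. Otherwise $b$ is isolated in $H'$. Both are impossible. So each monomial of $g$ involves at most two variables, and the mixed monomials correspond bijectively to the edges of $H$.

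Fix an edge $\{a,b\}$. The restriction of $g$ to these two variables is
\[h(x_a,x_b)\,=\,c_a\,x_a^d+c\,x_a^l\,x_b^{d-l}+c_b\,x_b^d,\qquad c\neq0,\quad0<l<d.\]
The form $h$ does not have property $(S_2)$. Otherwise, by Lemma \ref{lem-join}, the restriction of $g$ to $x_a$, $x_b$ and one variable from each other block would have property $(S_{r+1})$, contrary to Proposition \ref{prop-top}.

Suppose that a complex linear factor of $h$ has odd multiplicity $\mu$. Choose $\bv\in\R^2$ with $h(\bv)=1$. The set $\{h\neq0\}\subset\C^2$ is path connected. So it contains a loop $\sigma:[0,1]\to\C^2$ that starts at $\bv$, travels to a small circle around the zero line of that factor, goes once around the circle, and returns the same way. Then $h\circ\sigma$ has a continuous logarithm $L$ with $L(0)=0$ and $L(1)=2\pi\ii\mu$. The path
\[t\,\mapsto\,\exp\big((\pi\ii\mu-L(t))/d\big)\,\sigma(t)\]
lies in $\{h=-1\}$ and joins $\exp(\pi\ii\mu/d)\,\bv$ to its complex conjugate. Followed by the conjugate path, it gives property $(S_2)$, a contradiction.

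Hence $h(t,1)=P(t)^2$ with $P\in\C[t]$ of degree $d/2$ and $P(0)\neq0$. The polynomial $P$ divides the derivative $t^{l-1}(d\,c_a\,t^{d-l}+l\,c)$, so $d-l\geq d/2$. By symmetry $l\geq d/2$. Thus $l=d/2$, and $P$ is a multiple of $d\,c_a\,t^{d/2}+l\,c$. Comparing coefficients in $P^2$ gives $c=\pm2\sqrt{c_ac_b}$, and positive definiteness excludes the minus sign. This is \eqref{mixed} with $a_i=\sqrt{c_i}$.
\end{proof}

After scaling the variables, the sublevel set of \eqref{mixed} is the unit ball of the norm obtained by taking the $\ell_{d/2}$-norm in each block and then the $\ell_d$-norm of the $r$ results. For $d=4$ and $r=1$ it is the Euclidean ball.

The hypothesis $n\geq2r$ cannot be dropped. The form \eqref{exotic} is positive definite, is a sum of two squares and has $T_2(3,2)=4$ monomials, but it is not of the form \eqref{mixed}. We do not know whether Theorems \ref{th-rational} and \ref{th-unique} have analogues for $e\geq4$.

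\section{The case of generalized polynomials}

Let $d$ now be a positive rational. Following \cite[\S6]{las14}, let $\mathcal C_d$ be the space of finite sums $\sum_\alpha g_\alpha\vert x_1\vert^{\alpha_1}\cdots\vert x_n\vert^{\alpha_n}$ with real coefficients and nonnegative rational exponents such that $\sum_i\alpha_i=d$. As before, $\Vert g\Vert_0$ counts the nonzero coefficients. In this setting the parity condition in \eqref{feasible} disappears.

\begin{cor}\label{cor-gen}
Let $0<d\in\mathbb Q$, let $e\geq2$ be even and let $1\leq r\leq n$. Then
\[\min\Big\{\,\Vert g\Vert_0:\:\vol(\G)<\infty\,;\quad g=\sum_{j=1}^rp_j^e,\quad p_j\in\mathcal C_{d/e}\,\Big\}\,=\,T_e(n,r).\]
The minimum is attained at $\sum_j(\sum_{i\in B_j}\vert x_i\vert^{d/e})^e$ for any balanced partition.
\end{cor}
\begin{proof}
Let $g$ be feasible. The proof of Lemma \ref{lem-dim} shows that its exponents span $\R^n$. Let $q$ be a common denominator of all exponents in the $p_j$, and substitute $x_i=y_i^q$ with $y_i>0$. We obtain an identity between polynomials in $\y$ that holds on an open set, hence everywhere. The substitution changes neither the number of terms nor the span of the exponents, so Theorem \ref{th-powers} gives the lower bound. The stated function has $T_e(n,r)$ terms and a bounded sublevel set.
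\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop-top}]
Suppose that $g\in\Homd$ has property $(S_m)$ and is a sum of $m-1$ squares in $\R(\x)$. Choose a power of two $N\geq\max(m,4)$, and add to $g$ the $d$-th powers of $N-m$ new variables. We keep the notation $g$ and $n$ for the new form and its number of variables. By Lemma \ref{lem-join} it has property $(S_N)$. By Lemma \ref{lem-face}(b),
\[q^2g\,=\,p_1^2+\cdots+p_{N-1}^2\]
for real polynomials $p_j$ and a nonzero real form $q$.

Let $X:=\{\z\in\C^n:g(\z)=-1\}$. By Euler's identity $\nabla g(\z)\cdot\z=-d$ on $X$. So $X$ is a smooth hypersurface, and $(\lambda,\z)\mapsto\lambda\z$ is a local biholomorphism from $\C^*\times X$ to $\C^n$. Since $q$ is homogeneous and nonzero, it cannot vanish identically on a component of $X$. Hence $(q:p_1:\cdots:p_{N-1})$ is a morphism, defined over $\R$, from a dense Zariski open subset of $X$ to the quadric
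\[Q\,:=\,\{\,\y\in\C P^{N-1}:\:y_1^2+\cdots+y_N^2=0\,\}.\]
Apply Hironaka's resolution of singularities \cite{hironaka}, over $\R$, to the closure of its graph in $X\times Q$. We obtain a smooth variety $Y$ and morphisms
\[\phi:Y\to X,\qquad\psi:Y\to Q,\]
all defined over $\R$, where $\phi$ is proper and restricts to an isomorphism between dense open subsets. We identify these varieties with their sets of complex points.

Since $g\geq0$, none of $X$, $Y$, $Q$ has a real point. So complex conjugation acts freely, and the quotients $X'$, $Y'$, $Q'$ are manifolds. All cohomology below has coefficients in $\Z/2$. Let $\omega_X\in H^1(X')$, $\omega_Y\in H^1(Y')$ and $\omega_Q\in H^1(Q')$ be the classes of the three double covers. The induced maps $\phi':Y'\to X'$ and $\psi':Y'\to Q'$ satisfy
\begin{equation}\label{pullback}
(\phi')^*\omega_X\,=\,\omega_Y\,=\,(\psi')^*\omega_Q.
\end{equation}
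We establish three facts.

\smallskip
(i) $\omega_Q^{N-1}=0$. This is a special case of a known computation \cite{stong}, and we include the argument. A point of $Q$ is represented by $\bu+\ii\bv$, where $\bu,\bv\in\R^N$ are orthogonal and have the same nonzero length. This identifies $Q$ with the Grassmannian of oriented planes in $\R^N$, and conjugation reverses the orientation. So $Q'$ is the Grassmannian of planes, and $\omega_Q=w_1(E)$ for the tautological bundle $E$. The bundle $E^\perp$ has rank $N-2$ and total Stiefel--Whitney class $w(E)^{-1}$. By the splitting principle we may write $w(E)=(1+a)(1+b)$, and then
\[0\,=\,w_{N-1}(E^\perp)\,=\,\sum_{l=0}^{N-1}a^l\,b^{N-1-l}\,=\,(a+b)^{N-1}\,=\,\omega_Q^{N-1}.\]
Here we used that all $\binom{N-1}{l}$ are odd, because $N$ is a power of two.

\smallskip
(ii) $(\phi')^*$ is injective. The map $\phi'$ is a proper map between manifolds of the same dimension, and it is a homeomorphism over a dense open subset of $X'$. So $\phi'_*[Y']=[X']$ for the fundamental classes in Borel--Moore homology modulo $2$. For $\xi\in H^*(X')$ the projection formula gives
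\[\phi'_*\big((\phi')^*\xi\cap[Y']\big)\,=\,\xi\cap[X'].\]
By Poincar\'e duality the right-hand side vanishes only if $\xi=0$.

\smallskip
(iii) $\omega_X^{N-1}\neq0$. Property $(S_N)$ provides an equivariant map $S^{N-1}\to X$. The induced map $\R P^{N-1}\to X'$ pulls $\omega_X$ back to the generator of $H^1(\R P^{N-1})$, whose $(N-1)$-th power is nonzero.

\smallskip
By \eqref{pullback} and (i) we have $(\phi')^*(\omega_X^{N-1})=0$, which is incompatible with (ii) and (iii).
\end{proof}

\begin{lem}\label{lem-integral}
Let $\lambda_1,\ldots,\lambda_b>0$ with $\Lambda:=\sum_i\lambda_i<1$, and let $\varepsilon_1,\ldots,\varepsilon_b\in\{-1,1\}$. Then $\prod_iu_i^{\lambda_i-1}$ is integrable on the set
\[\Big\{\,\bu\in(0,\infty)^b:\:\Big\vert\sum_{i=1}^b\varepsilon_iu_i\Big\vert\leq1\,\Big\}.\]
\end{lem}
\begin{proof}
The part in $(0,1]^b$ contributes at most $\prod_i\lambda_i^{-1}$. For an index $j$ and an integer $t\geq0$, consider the part where $u_j=\max_iu_i\in[2^t,2^{t+1}]$. When the other coordinates are fixed, $u_j$ is confined to an interval of length at most $2$, and $u_j^{\lambda_j-1}\leq2^{t(\lambda_j-1)}$. So this part contributes at most
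\[2\cdot2^{t(\lambda_j-1)}\prod_{i\neq j}\frac{2^{(t+1)\lambda_i}}{\lambda_i}\,=\,O\big(2^{t(\Lambda-1)}\big).\]
Since $\Lambda<1$, the sum over $j$ and $t$ is finite.
\end{proof}

\end{document}
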